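# Global Convergence and Exact Recovery of the EM Algorithm for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm for a Gaussian covariance with missing data is one of the oldest methods for completing a matrix. It needs no rank, step size or penalty parameter, and in experiments it recovers low-rank matrices from very few entries. We prove what is, to our knowledge, its first recovery guarantee. Consider a $\mu$-incoherent $p\times q$ matrix with $p\le q$, rank $r$ and condition number $\kappa$. Started from a multiple of the identity, the unmodified iteration converges linearly to this matrix from $q\exp(C\sqrt{\log p\cdot\log\Theta})$ random entries, where $\Theta\asymp\mu r+\log(q\kappa)$. When $\Theta=p^{o(1)}$, this is $p^{o(1)}$ entries per column, which is optimal up to a factor $p^{o(1)}$. For recovery to a prescribed accuracy, the condition number plays no role.

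## 1 Introduction

Matrix completion asks for a low-rank matrix given a small subset of its entries. It arises in collaborative filtering and in the analysis of incomplete multivariate data. Recovery guarantees are known for nuclear norm minimization (Candès and Recht, 2009; Candès and Tao, 2010), for which recent preprints report order-optimal sample sizes (Hariri, 2026; Yan et al., 2026). They are also known for nonconvex methods that are given the rank and a spectral initialization (Keshavan et al., 2010; Jain et al., 2013; Ma et al., 2020; Cai et al., 2026).

A much older method treats the columns as Gaussian vectors, fits their covariance by EM, and imputes conditional means (Orchard and Woodbury, 1972; Dempster et al., 1977). Versions of it appear in machine learning as nonparametric probabilistic PCA (Yu et al., 2009), Bayesian affine rank minimization (Xin and Wipf, 2014) and empirical Bayes matrix completion (Matsuda and Komaki, 2019). Xin and Wipf interpret its objective as a nonconvex surrogate for the rank, and report that their method recovers matrices well beyond the reach of the nuclear norm. They characterize global minimizers, and they exclude spurious local minima at rank one when column scales are also optimized. They leave a recovery guarantee for the iteration open.

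General EM theory does not supply one. Wu (1983) proves convergence to stationary points under compactness conditions, and Balakrishnan et al. (2017) require a start near the truth. Global results concern other models, such as mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017). In matrix completion the likelihood is unbounded, including along directions unrelated to the truth. Moreover, EM fits $p(p+1)/2$ parameters, which can far exceed the number of observations.

In this paper, we prove that EM nevertheless converges globally to the true matrix. Our first theorem gives a geometrically decreasing entrywise error over a finite horizon, with no assumption on the singular values. Our second theorem gives exact convergence, at a logarithmic cost in the condition number. Both are deterministic, and their hypotheses hold with high probability under uniform sampling. The algorithm uses no resampling, trimming or projection.

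Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $|x|$ for the Euclidean norm of a vector, except in entrywise inequalities, where $|\cdot|$ is the entrywise absolute value. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\infty\to\infty}$ are the spectral norm, Frobenius norm, largest absolute entry and largest absolute row sum. The $i$th row of $Y$ is $Y_i$, the entrywise product is $\circ$, and $\|x\|_N^2=x^\top Nx$. We abbreviate $q^{-1}\sum_{j=1}^q$ by $\operatorname{av}$. The letter $C$ denotes absolute constants.

# 2 Matrix Completion with the EM Algorithm

## 2.1 The Observation Model

Let $X\in\mathbb R^{p\times q}$ have rank $r\ge1$, with $p\le q$. By the singular value decomposition, its columns are

$$x_j=U\Sigma v_j,\qquad U^\top U=I_r,\qquad \operatorname{av}v_jv_j^\top=I_r,$$

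where $\Sigma$ is positive and diagonal. Let $s$ be the smallest diagonal entry of $\Sigma$, and let $\kappa=\|\Sigma\|_2/s$.

We observe $X_{ij}$ whenever $\omega_{ij}=1$, where $\Omega=(\omega_{ij})$ is a binary mask. Let $\Omega_j=\{i:\omega_{ij}=1\}$, and let $P_j$ be the coordinate projector onto $\Omega_j$. Set $\pi_i=\operatorname{av}\omega_{ij}$ and $\pi_{il}=\operatorname{av}\omega_{ij}\omega_{lj}$. We denote the nominal sampling rate by $\pi$, and put $d=\pi p$.

## 2.2 Example

**Example 2.1** (Uniform Sampling)**.** The $\omega_{ij}$ are independent Bernoulli$(\pi)$ variables, so a column has $d$ observed entries on average. In statistical terms, we have $q$ samples of $p$ variables, with values missing completely at random.

## 2.3 The EM Estimator

The working model is $x_j\sim N(0,\Psi)$, with $\Psi$ unrestricted. We do not assume that the data follow it. Let $K_j$ be the inverse of $\Psi_{\Omega_j\Omega_j}$, padded with zeros. Starting from $\Psi_0=\gamma I$, EM maps $\Psi=\Psi_t$ to $\Psi^+=\Psi_{t+1}$ by

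$$m_j=\Psi K_jx_j,\qquad \Psi^+=\operatorname{av}\big(m_jm_j^\top+\Psi-\Psi K_j\Psi\big).\tag{2.1}$$

The estimate at time $t$ is $X_t=[m_1,\dots,m_q]$. This is also the basic algorithm of Xin and Wipf (2014), specialized to noiseless matrix completion. It decreases

$$\mathcal L(\Psi)=\operatorname{av}\log\det\Psi_{\Omega_j\Omega_j}+R(\Psi),\qquad R(\Psi)=\operatorname{av}x_j^\top K_jx_j .$$

Descent alone says little. Suppose that two rows are observed together in exactly one column $j$, with nonzero entries. Choose a unit vector $f\perp x_j$ supported on these rows. Then $\mathcal L(I-(1-\epsilon)ff^\top)\to-\infty$ as $\epsilon\to0$.

# 3 Main Theory

We first state the conditions on the matrix, the mask and the initialization. A single parameter $\Theta\ge\max\{2,\mu r\}$ measures their strength.

**Assumption 3.1** (Incoherence)**.** For all $i,j$, we have $p|U_i|^2\le\mu r$ and $|v_j|^2\le\mu r$.

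**Assumption 3.2** (Regular Mask)**.** Let $\Delta=\Omega-\pi\mathbf 1\mathbf 1^\top$. For all $j$ and all $i\ne l$:

(i) $\|\Delta\|_2^2\le\Theta\pi q$.

(ii) $|\pi_i-\pi|\le\Theta\sqrt{\pi/q}$, $\ \big||\Omega_j|-d\big|\le\Theta\sqrt d$, and $|\pi_{il}-\pi^2|\le\Theta(\pi/\sqrt q+1/q)$.

(iii) Both $\pi^{-1}U^\top P_jU$ and $\pi^{-1}\operatorname{av}\omega_{ij}v_jv_j^\top$ are within $\Theta/\sqrt d$ of $I_r$ in spectral norm.

**Assumption 3.3** (Sampling Rate and Initialization)**.** For a sufficiently large absolute constant $C_0$,

$$\exp\big(C_0\sqrt{\log p\cdot\log\Theta}\big)\le d\le p\,\Theta^{-C_0},\tag{3.1}$$

and $\gamma\ge\pi\|X\|_F^2/q$.

The upper bound in (3.1) says that most entries are missing. Under uniform sampling it can be enforced by discarding observations at random.

## 3.1 Results for a Generic Mask

**Theorem 3.4** (Deterministic Bound for Arbitrary Singular Values)**.** Under Assumptions 3.1–3.3, all iterates $\Psi_t$ are positive definite, and

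$$\|X_t-X\|_{\max}\le\sqrt\gamma\,(1-\pi)^{t/2}\qquad\text{for all }0\le t\le\Theta/\pi .$$

Informally, EM shrinks the variance of every direction without signal by a factor $1-\pi$ per step. This variance acts as a decreasing threshold, and singular values far above it are fitted with almost no bias. In the proof, each singular value contributes a bounded amount per step to a potential, however large it is. This is why $\kappa$ does not appear.

Over longer horizons the variances of different rows can separate exponentially, because the $\pi_i$ differ. The next theorem shows that this does not prevent convergence.

**Theorem 3.5** (Exact Recovery)**.** Suppose in addition that $\Theta\ge120\log q+3\log_+(\gamma/s^2)$. Then

$$\|X_t-X\|_F\le q^3\sqrt\gamma\,(1-0.9\pi)^{t/2}\qquad\text{for all }t\ge0 .$$

Moreover, $\Psi_t\to XX^\top/q$, so the limiting covariance has the true rank and column space.

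Lemma B.1 gives $\Psi_t\succeq\gamma(1-2\pi)^tI$. Hence the time scale $1/\pi$ cannot be improved for the convergence of $\Psi_t$.

## 3.2 Results for Uniform Sampling

**Corollary 3.6.** Let $X$ satisfy Assumption 3.1, and sample it as in Example 2.1. Take $\gamma=2q^{-1}\sum_{ij}\omega_{ij}X_{ij}^2$. Each of the following holds with probability at least $1-q^{-10}$.

(i) Let $\epsilon\in(0,1)$. If (3.1) holds with $\Theta=C(\mu r+\log(q/\epsilon))$, then $\|X_t-X\|_F\le\epsilon\|X\|_F$ at $t=\lfloor\Theta/\pi\rfloor$.

(ii) If (3.1) holds with $\Theta=C(\mu r+\log(q\kappa))$, then $X_t\to X$ at the rate in Theorem 3.5.

**Remark 3.7.** Any method needs at least $r$ entries per column. If $\Theta=p^{o(1)}$, EM succeeds with $p^{o(1)}$ entries per column. For a square matrix this is $p^{1+o(1)}$ entries in total, so almost all pairs of rows are never observed together. Polynomial ranks are also covered: for fixed $\alpha\in(0,1/2]$, the value $d=p^\alpha$ suffices when $\Theta\le p^{\alpha^2/C_0^2}$.

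**Remark 3.8.** The advance is the guarantee for EM. Our sample size is larger than that known for nuclear norm minimization. We do not prove success at the degrees-of-freedom limit seen in the experiments of Xin and Wipf (2014).

# 4 Conclusions

We showed that classical Gaussian EM completes incoherent low-rank matrices from an almost linear number of entries, without knowing the rank. The proof combines a sharpened likelihood inequality, a norm built from walks on the mask, and an order-preservation argument for the infinite horizon. It remains open to replace the factor $p^{o(1)}$ by a polynomial in $\Theta$, and to treat noisy observations.

# A Background

## A.1 Conventions

Let $k=1$ if $d\ge\sqrt p$, and $k=\lceil\log p/(2\log d)\rceil\le\log p/\log d$ otherwise. In both cases, (3.1) gives

$$d^k\ge\sqrt p,\qquad \Theta^{C_0k}\le\min\{d,1/\pi\}.$$

Set

$$A=\Theta^{C_1},\qquad H=A^{3k},\qquad\delta=d^{-1/2}+\pi^{1/2}.$$

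From now on, **the symbols $\lesssim$ and $O(\cdot)$ hide a factor $\Theta^C$**, where $C$ is absolute and independent of $C_0$, $C_1$ and $k$. We choose $C_1$ large compared with these finitely many exponents. We then choose $C_0$ so that $\delta\le H^{-4}$. In particular, $q\ge1/\pi\ge A$.

Assumption 3.2 gives

$$\pi_i=\pi(1+O(\delta))\in[\pi/2,2\pi],\qquad|\Omega_j|\le2d,\qquad\pi_{il}\lesssim\pi\delta^2\quad(i\neq l).$$

For any matrix $Y$ with $p$ rows, it also gives

$$\operatorname{av}\Big|\sum_i(\omega_{ij}-\pi)Y_i\Big|^2=q^{-1}\|\Delta^\top Y\|_F^2\le\Theta\pi\|Y\|_F^2 .\tag{A.1}$$

This use of the spectral gap follows Keshavan et al. (2010) and Bhojanapalli and Jain (2014).

## A.2 The Iteration in Block Form

Let $\Pi=I-UU^\top$. Decompose $\Psi\succ0$ as

$$\Psi=\widehat UG\widehat U^\top+B,\qquad G=U^\top\Psi U,\quad Z=\Pi\Psi UG^{-1},\quad\widehat U=U+Z .$$

For $x\sim N(0,\Psi)$, the vectors $\zeta=U^\top x$ and $e=x-\widehat U\zeta$ are independent, with covariances $G$ and $B$. The matrix $B$ vanishes on the range of $U$ and is positive definite on $U^\perp$. Let $\Lambda$ be its pseudoinverse.

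Suppose that $B_{\Omega_j\Omega_j}$ is invertible, and let $N_j$ be its inverse padded with zeros. Given the observed entries of column $j$, the covariance and mean of $\zeta$ are

$$V_j=(G^{-1}+\widehat U^\top N_j\widehat U)^{-1},\qquad\zeta_j=V_j\widehat U^\top N_jx_j .$$

The vector $e$ has conditional mean $Bg_j$, where $g_j=N_j(x_j-\widehat U\zeta_j)$. Its conditional covariance is $B-BK_jB$, where $K_j=N_j-N_j\widehat UV_j\widehat U^\top N_j$. Its conditional covariance with $\zeta$ is $-BN_j\widehat UV_j$. Define

$$F=\operatorname{av}(g_j\zeta_j^\top-N_j\widehat UV_j),\qquad Q=\operatorname{av}(g_jg_j^\top+N_j\widehat UV_j\widehat U^\top N_j).$$

The matrix $\Psi^+$ is the average conditional second moment of $x$. Taking its regression coefficient and Schur complement, as in EM for factor analysis (Rubin and Thayer, 1982), gives

$$\begin{aligned}G^+&=\operatorname{av}(V_j+\zeta_j\zeta_j^\top),\qquad Z^+=Z+BF(G^+)^{-1},\\ B^+&=B-B\big(\operatorname{av}N_j-Q+F(G^+)^{-1}F^\top\big)B .\end{aligned}\tag{A.2}$$

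## A.3 A Norm Adapted to the Mask

Sampling errors contract in the Euclidean norm, but they need not contract entrywise. The following norm controls both. Define the symmetric nonnegative matrix

$$\mathcal W_{il}=\frac{\pi_{il}}{\pi^2p}+\frac1p .$$

Its row sums are at most $5$, its diagonal entries are at most $3/d$, and its other entries are $O(\delta^2/d)$. For $f\in\mathbb R^p$, let $\|f\|_{\rm rms}=(p^{-1}\sum_if_i^2)^{1/2}$ and

$$\|f\|_\sharp=\max\Big\{\max_{0\le n<k}A^{2n}\big\|\mathcal W^n(|f_i|)_i\big\|_\infty,\ H\|f\|_{\rm rms}\Big\}.$$

This norm is monotone in the absolute values of the entries. It satisfies $\|f\|_\infty\le\|f\|_\sharp\le H\|f\|_\infty$.

**Lemma A.1.** If $|f|\le\beta\mathcal W|z|+b\mathbf 1$ entrywise, with $\beta,b\ge0$, then

$$\|f\|_\sharp\le\beta A^{-2}\|z\|_\sharp+H(b+\|f\|_{\rm rms}).$$

*Proof.* See Section D.1. □

# B Proof of the Main Results

## B.1 Proof of Theorem 3.4

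Let $T=\lfloor\Theta/\pi\rfloor$, $\psi_t=\gamma(1-\pi)^t$ and $R_t=R(\Psi_t)$. The first lemma converts a time-averaged bound on $R_t$ into a bound at every time.

**Lemma B.1.** For all $t$, we have $\Psi_t\succeq\gamma\operatorname{diag}((1-\pi_i)^t)$ and

$$R_t\le2R_0+12\pi\sum_{n<t}R_n+6t\sum_i(\pi_i-\pi)^2 .$$

*Proof.* See Section D.2. □

In this subsection and in Sections D.3 and D.4, we work in **normalized units**. At step $t$, we divide $\Psi_t$ by $\psi_t$ and $X$ by $\sqrt{\psi_t}$. The update commutes with this scaling. Put $\sigma=\sqrt{\pi/\psi_t}\,\Sigma$, so that $x_j=\pi^{-1/2}U\sigma v_j$. Define

$$a=(\pi G)^{-1},\qquad h=(I+a)^{-1},\qquad\varphi=\operatorname{tr}(\sigma a\sigma),\qquad\varrho=\operatorname{tr}\big(\sigma(I-h)\sigma\big).$$

Both $\varphi$ and $R$ are independent of the choice of units.

Call a time $t\le T$ *regular* if the following two conditions hold.

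**(R1)** The vector $z_i=\sqrt p\,(|Z_i|+|(Z\sigma)_i|)$ satisfies $\|z\|_\sharp\le1/A$.

**(R2)** The matrix $E=\Lambda-\Pi$ satisfies $\|E\|_2\le1/A$. It is a sum $E'+E''$ of symmetric matrices, where $E'$ has zero diagonal, $|E'|\le A\mathcal W$ entrywise, and $\|E''\|_{\infty\to\infty}\le A\delta t/T$.

**Lemma B.2.** At a regular time:

(i) $\|B-\Pi\|_{\sharp\to\sharp}\lesssim1/A$, $\ \|B\|_{\sharp\to\sharp}\lesssim1$, and $\|B\|_{\infty\to\infty}\lesssim H$.

(ii) $N_j$ exists, and $\|N_j-P_j-P_jE''P_j\|_{\infty\to\infty}\le\delta$.

(iii) $\varrho\le C(R+1)$ and $R\le C(\varrho+1)$.

*Proof.* See Section D.3. □

**Lemma B.3.** Suppose that $t$ is regular and $\varrho_t\le C\Theta^3$. Then:

(i) $\|X_t-X\|_{\max}\le1$ in normalized units.

(ii) $\varphi_{t+1}\le\varphi_t-\varrho_t+2r$.

(iii) If $t<T$, then $t+1$ is regular.

(iv) If $\|\sigma^{-1}\|_2\le1$, then $\|\sigma^{-1}\pi G^+\sigma^{-1}-I\|_2\lesssim\|\sigma^{-1}\|_2$.

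*Proof.* See Section D.4. □

*Proof of Theorem 3.4.* Positive definiteness follows from Lemma B.1. Time $0$ is regular, because $Z=0$ and $E=0$. The condition on $\gamma$ gives $\varphi_0\le1/\pi$ and $R_0\le2$.

Suppose that times $0,\dots,t$ are regular, and that $\varrho_n\le C\Theta^3$ for $n<t$. Summing Lemma B.3(ii) gives

$$\sum_{n<t}\varrho_n\le1/\pi+2rt .$$

By Lemma B.2(iii), $\pi\sum_{n<t}R_n\le C\Theta^2$. Also $t\sum_i(\pi_i-\pi)^2\le\Theta^3p/q\le\Theta^3$. Lemmas B.1 and B.2(iii) therefore give $\varrho_t\le C\Theta^3$. The constant obtained here does not depend on the one in the induction hypothesis.

Thus Lemma B.3 applies at time $t$, and the induction continues up to $T$. Part (i) of that lemma is the claimed bound. □

## B.2 Proof of Theorem 3.5

We return to the original units. Near the truth, $B$ approximately follows an autonomous recursion, which we study first.

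Let $\mathcal N_j$ be the space of vectors supported on $\Omega_j$ and orthogonal to $U$. Let $K_j^\circ$ be the inverse of the compression of $B$ to $\mathcal N_j$, extended by zero. Quadratic duality gives

$$f^\top K_j^\circ f=\min\{g^\top\Lambda g:\ P_jg=P_jf\}.\tag{B.1}$$

Define $S(B)=\operatorname{av}K_j^\circ$ and $\mathcal F(B)=B-BS(B)B$. Since

$$f^\top\mathcal F(B)f=\operatorname{av}\min_{g\in\mathcal N_j}\|f-g\|_B^2,$$

the map $\mathcal F$ is positively homogeneous and preserves the semidefinite order.

Call $B$ *$\epsilon$-balanced* if $(1-\epsilon)\pi\Lambda\preceq S(B)\preceq(1+\epsilon)\pi\Lambda$. This is equivalent to

$$(1-\pi-\epsilon\pi)B\preceq\mathcal F(B)\preceq(1-\pi+\epsilon\pi)B .\tag{B.2}$$

Applying $\mathcal F$ to (B.2) shows that $\mathcal F(B)$ is again $\epsilon$-balanced. This is a standard device of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012).

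Let $D=\operatorname{diag}(\Lambda)$, which is positive definite by incoherence. Let $\operatorname{gap}(B)$ be the smallest nonzero eigenvalue of $D^{-1/2}\Lambda D^{-1/2}$. Equivalently, it is the best constant in $\|f\|_\Lambda^2\ge\operatorname{gap}(B)\min_c\|f-Uc\|_D^2$.

Both notions are scale invariant and stable. If $(1-\tau)B\preceq B'\preceq(1+\tau)B$ and $\epsilon,\tau\le0.1$, then

$$B\text{ is }\epsilon\text{-balanced}\ \Longrightarrow\ B'\text{ is }(\epsilon+3\tau)\text{-balanced},\qquad\operatorname{gap}(B')\ge(1-2\tau)\operatorname{gap}(B).\tag{B.3}$$

Put $\eta=A^{-1/10}$. Call $B$ *good* if it is $(10/A)$-balanced and $\operatorname{gap}(B)\ge1-\eta$. The next lemma places no bound on the ratios between the entries of $D$.

**Lemma B.4.** If $B$ is good, then $\operatorname{gap}(B)\ge1-\eta/2$. Moreover, for all $W\in\mathbb R^{p\times r}$,

$$\operatorname{av}(Wv_j)^\top K_j^\circ(Wv_j)\ge0.9\,\pi\operatorname{tr}(W^\top\Lambda W).$$

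*Proof.* See Section D.5. □

Define $\chi=\|\Lambda^{1/2}Z\Sigma\|_F$ and $\theta=q^{10}\|B\|_2^{1/2}/s$.

**Lemma B.5.** Suppose that $B$ is good, $\Sigma^2/2\preceq G\preceq2\Sigma^2$, $\chi\le q$ and $\theta\le\pi/20$. Then

$$\|\Sigma^{-1}G^+\Sigma^{-1}-I\|_2\le\theta,\qquad\chi^+\le(1-\pi/4)\chi+2\theta,$$

$$(1-\theta)\mathcal F(B)\preceq B^+\preceq(1+\theta+2\chi^2)\mathcal F(B).$$

*Proof.* See Section D.6. □

*Proof of Theorem 3.5.* We first check that $B_t$ is good for $t\le T$. For $B=\Pi$, we have $K_j^\circ=P_j-J_j$, where $J_j$ projects onto the range of $P_jU$. For a unit vector $f\perp U$, (A.1) gives

$$\operatorname{av}f^\top J_jf\le\frac2\pi\operatorname{av}|U^\top(P_j-\pi I)f|^2\lesssim\frac1p\le\pi\delta^2 .$$

Thus $\Pi$ is $O(\delta)$-balanced. Also $\operatorname{gap}(\Pi)\ge1$. By (R2) and (B.3), $B_t$ is $(5/A)$-balanced and good for every $t\le T$.

Now let $\widetilde B_t=\mathcal F^{t-T}(B_T)$ for $t\ge T$. Every $\widetilde B_t$ is $(5/A)$-balanced. If $\widetilde B_t$ is good, then its gap is at least $1-\eta/2$ by Lemma B.4. By (B.2) and (B.3), $\widetilde B_{t+1}$ is then good. Hence every $\widetilde B_t$ has gap at least $1-\eta/2$.

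Let $T_0=\lfloor T/2\rfloor$. The assumption on $\Theta$ gives $\psi_{T_0-1}\le q^{-40}s^2$ and $\pi(T-T_0)\ge40\log q$. By Lemma B.3(iv), $\Sigma^2/2\preceq G_{T_0}\preceq2\Sigma^2$. By (R1) and (R2), $\chi_{T_0}\le2/\sqrt\pi\le q/2$.

We prove by induction that the hypotheses of Lemma B.5 hold for every $t\ge T_0$, and that

$$(1-1/A)\widetilde B_t\preceq B_t\preceq(1+1/A)\widetilde B_t\qquad(t\ge T).\tag{B.4}$$

As long as (B.4) holds, $B_t$ is good. Using (R2) before time $T$ and (B.2) afterwards, we also have

$$\|B_t\|_2\le4\psi_{T_0}(1-0.9\pi)^{t-T_0},\qquad\theta_t\le2q^{-10}(1-0.45\pi)^{t-T_0}.$$

Lemma B.5 then preserves the bound on $G$. Iterating its recursion for $\chi$ gives

$$\chi_t\le(1-\pi/4)^{t-T_0}\big(q/2+Cq^{-10}/\pi\big)\le q(1-\pi/4)^{t-T_0}.$$

Consequently $\sum_{n=T}^{t}(\theta_n+2\chi_n^2)\le q^{-6}$. Since $\mathcal F$ is homogeneous and order preserving, the relative errors in Lemma B.5 simply multiply. This proves (B.4) at time $t+1$ and closes the induction.

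It follows that $G_t\to\Sigma^2$, $Z_t\to0$ and $B_t\to0$. Thus $\Psi_t\to XX^\top/q$.

It remains to bound the error. The vector $x_j-m_j$ vanishes on $\Omega_j$, and its projection onto $U^\perp$ is $-\Pi m_j$. Since $U^\top P_jU\succeq\pi I/2$, we get $|x_j-m_j|^2\le(1+2/\pi)|\Pi m_j|^2$. For $t\ge T$,

$$\operatorname{av}|\Pi m_j|^2\le\operatorname{tr}(\Pi\Psi_{t+1}\Pi)\le(p+2\chi_{t+1}^2)\|B_{t+1}\|_2\le12q^2\gamma(1-0.9\pi)^t .$$

Hence $\|X_t-X\|_F^2\le36q^4\gamma(1-0.9\pi)^t$. For $t\le T$, the claimed bound follows from Theorem 3.4. □

# C Proof of the Result for Uniform Sampling

*Proof of Corollary 3.6.* We verify Assumption 3.2 for $\Theta\ge C(\mu r+\log q)$, using two standard results.

First, consider a graph on $n$ vertices whose edges are independent, with probabilities at most $\pi$, where $n\pi\ge\log n$. With probability at least $1-n^{-11}$, its adjacency matrix is within $C\sqrt{n\pi}$ of its mean in spectral norm (Lei and Rinaldo, 2015, Theorem 5.2). Applied to the bipartite graph of $\Omega$, this gives (i).

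Second, let $Y_n$ be independent centered symmetric $r\times r$ matrices, with $\|Y_n\|_2\le b$ and $\|\sum\mathbb EY_n^2\|_2\le v$. With probability at least $1-2re^{-u}$, we have $\|\sum Y_n\|_2\le C(\sqrt{vu}+bu)$ (Tropp, 2012).

The scalar case gives (ii). For (iii), use the summands $\pi^{-1}(\omega_{ij}-\pi)U_i^\top U_i$ and $(\pi q)^{-1}(\omega_{ij}-\pi)v_jv_j^\top$. In both cases $b,v\le\mu r/d$. Take $u=C\log q$ and a union bound.

By (iii), the chosen $\gamma$ lies between $\pi\|X\|_F^2/q$ and $4\pi\|X\|_F^2/q$. Theorem 3.4 gives

$$\|X_T-X\|_F\le2\sqrt d\,e^{-(\Theta-1)/2}\|X\|_F,$$

which proves part (i). Finally, $\gamma/s^2\le4\pi r\kappa^2\le\kappa^2$, so Theorem 3.5 proves part (ii). □

# D Proof of Auxiliary Lemmas

## D.1 Proof of Lemma A.1

*Proof.* Write $\mathcal W=\mathcal W_1+\mathcal W_2$, where $\mathcal W_1=\Delta\Delta^\top/(\pi^2pq)$. Then $\|\mathcal W_1\|_2\le\Theta/d\le1$, and $(\mathcal W_2)_{il}=(\pi_i+\pi_l)/(\pi p)\le4/p$. The identity

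$$\mathcal W^k=\mathcal W_1^k+\sum_{n<k}\mathcal W^n\mathcal W_2\mathcal W_1^{k-1-n}$$

gives, for every vector $x$,

$$\|\mathcal W^kx\|_\infty\le\big(\sqrt p\,(\Theta/d)^k+5^k\big)\|x\|_{\rm rms}\le A^k\|x\|_{\rm rms}.$$

We may assume $z\ge0$. The last display shows that $A^{2n}\|\mathcal W^nz\|_\infty\le\|z\|_\sharp$ also holds for $n=k$. For each $n<k$, it follows that

$$A^{2n}\|\mathcal W^n(\beta\mathcal Wz+b\mathbf 1)\|_\infty\le\beta A^{-2}\|z\|_\sharp+Hb .$$

This proves the lemma. □

## D.2 Proof of Lemma B.1

*Proof.* The quadratic form of $\Psi-\Psi K_j\Psi$ at $f$ is the minimum of $\|f-g\|_\Psi^2$ over $g$ supported on $\Omega_j$. It is therefore monotone in $\Psi$. Dropping $m_jm_j^\top$ from (2.1) and using induction gives the diagonal lower bound.

The EM inequality (Dempster et al., 1977) states that

$$\mathcal L(\Psi')-\mathcal L(\Psi)\le\mathcal Q(\Psi')-\mathcal Q(\Psi),\qquad\mathcal Q(\Psi')=\log\det\Psi'+\operatorname{tr}(\Psi'^{-1}\Psi^+).$$

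Let $\bar\pi=p^{-1}\sum_i\pi_i$ and $c=1-\bar\pi$. We apply this inequality at $\Psi'=\Psi^+/c$. By (2.1), $\operatorname{tr}(\Psi^{-1}\Psi^+)=cp+R$. Since $\log x\le x-1$,

$$\mathcal Q(\Psi^+/c)-\mathcal Q(\Psi)=\log\det(\Psi^{-1}\Psi^+/c)-R\le R/c-R\le2\bar\pi R .$$

On the other hand, $\mathcal L(\Psi^+/c)=\mathcal L(\Psi^+)-p\bar\pi\log c-\bar\pi R(\Psi^+)$. Hence

$$\mathcal L(\Psi_{n+1})\le\mathcal L(\Psi_n)+p\bar\pi\log(1-\bar\pi)+2\bar\pi R_n+\bar\pi R_{n+1}.\tag{D.1}$$

The diagonal lower bound gives

$$\mathcal L(\Psi_t)-\mathcal L(\Psi_0)\ge R_t-R_0+t\sum_i\pi_i\log(1-\pi_i).$$

The function $-x\log(1-x)$ has second derivative at most $6$ on $[0,1/2]$. Therefore

$$p\bar\pi\log(1-\bar\pi)-\sum_i\pi_i\log(1-\pi_i)\le3\sum_i(\pi_i-\pi)^2 .$$

Sum (D.1) over $n<t$, combine the last two displays, and use $\bar\pi\le2\pi\le1/2$. □

## D.3 Proof of Lemma B.2

*Proof.* (i) For any $f$, we have $|Ef|\le A\mathcal W|f|+A\delta\|f\|_\infty\mathbf 1$ entrywise, and $\|Ef\|_{\rm rms}\le\|f\|_{\rm rms}/A$. Lemma A.1 gives $\|E\|_{\sharp\to\sharp}\le3/A$. Since $B-\Pi=(I+E)^{-1}-I$, the first bound follows from the Neumann series. Also

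$$\|UU^\top f\|_\sharp\le H\sqrt{\mu r}\,\|f\|_{\rm rms}\lesssim\|f\|_\sharp,$$

which gives the second. The third follows by comparing $\|\cdot\|_\sharp$ with $\|\cdot\|_\infty$.

(ii) Write

$$B=(I+E'')^{-1}-(I+E'')^{-1}E'(I+E)^{-1}-UU^\top .$$

The symmetric matrix $(I+E)^{-1}$ has absolute column sums at most $2H$, and $\|E'\|_{\max}\lesssim A\delta^2/d$. Thus the last two terms have entries $O(AH\delta^2/d)$. The first term is $I-E''+O(A^2\delta^2)$ in $\|\cdot\|_{\infty\to\infty}$.

After restricting to $\Omega_j$, which has at most $2d$ elements, we get $I-E''_{\Omega_j\Omega_j}+O(AH\delta^2)$ in the same norm. Inverting proves (ii).

(iii) Define

$$w_j=A\delta+\frac1d\sum_i\omega_{ij}z_i\le\frac3A,\qquad\alpha_j=\pi^{-1}\widehat U^\top N_j\widehat U-I,\qquad n_j=\pi^{-1}\widehat U^\top N_jZ\sigma v_j .$$

The rows of $\widehat U$ are $O(p^{-1/2})$. Assumption 3.2(iii), condition (R1) and part (ii) therefore give

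$$\|\alpha_j\|_2+|n_j|\lesssim w_j,\qquad\pi^{-1}\|Z\sigma v_j\|_{N_j}^2\le1 .\tag{D.2}$$

We have $x_j^\top K_jx_j=\min_\zeta\{\|x_j-\widehat U\zeta\|_{N_j}^2+\|\zeta\|_{G^{-1}}^2\}$. Substituting $\sqrt\pi\zeta=\sigma v_j-b$ turns this into

$$\min_b\big\{\pi^{-1}\|\widehat Ub-Z\sigma v_j\|_{N_j}^2+\|\sigma v_j-b\|_a^2\big\}.$$

By (D.2), the first term lies between $|b|^2/4-1$ and $4|b|^2+2$. Finally,

$$\min_b\{|b|^2+\|\sigma v_j-b\|_a^2\}=v_j^\top\sigma(I-h)\sigma v_j,$$

whose average is $\varrho$. □

## D.4 Proof of Lemma B.3

*Proof.* We use $w_j,\alpha_j,n_j$ from Section D.3. Since $0\preceq I-h\preceq I$, the hypothesis on $\varrho$ gives

$$\|(I-h)\sigma\|_2+\|\sigma(I-h)\sigma\|_2\lesssim1 .\tag{D.3}$$

**The columns.** Let $h_j=\pi V_j=(I+a+\alpha_j)^{-1}$. We have the identities $h_j=h-h_j\alpha_jh$ and $h^{-1}h_j=I-\alpha_jh_j$. Applying them to $\sqrt\pi\zeta_j=\sigma v_j-h_j(a\sigma v_j+n_j)$ gives

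$$\sqrt\pi\,\zeta_j=hy_j,\qquad y_j=\sigma v_j+\xi_j,\qquad\xi_j=(I-\alpha_jh_j)\big(\alpha_j(I-h)\sigma v_j-n_j\big).$$

Thus $|\xi_j|\lesssim w_j$. Put $b_j=\sigma v_j-hy_j=(I-h)\sigma v_j-h\xi_j$. Then $|b_j|\lesssim1$, and

$$\sqrt\pi\,(x_j-\widehat U\zeta_j)=\widehat Ub_j-Z\sigma v_j .\tag{D.4}$$

Hence the entries of $x_j-\widehat U\zeta_j$ and of $g_j$ are $O(d^{-1/2})$. Since $m_j=\widehat U\zeta_j+Bg_j$, the entries of $x_j-m_j$ are $O(H\delta)$. This proves (i). Part (iv) follows from

$$\pi G^+=\operatorname{av}\big(h_j+(\sigma v_j-b_j)(\sigma v_j-b_j)^\top\big).$$

**The potential.** Let $Y=\operatorname{av}y_jy_j^\top$ and $\bar h=\operatorname{av}h_j$, so that $\pi G^+=\bar h+hYh$. For any matrix $M$ with $r$ rows,

$$\operatorname{tr}\sigma(\bar h+MM^\top)^{-1}\sigma=\min_O\big\{\|O\|_F^2+\|\bar h^{-1/2}(\sigma-MO)\|_F^2\big\}.$$

Let $M$ have columns $hy_j/\sqrt q$, and let $O$ have rows $v_j^\top/\sqrt q$. Put $\bar\xi=\operatorname{av}\xi_jv_j^\top=O(1/A)$. Since $\bar h^{-1}\preceq a+(1+O(1/A))I$, (D.3) gives

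$$\varphi_{t+1}\le r+\big\|(I+a)^{1/2}\big((I-h)\sigma-h\bar\xi\big)\big\|_F^2+O(1/A).$$

Now $(I-h)(I+a)(I-h)=a-(I-h)$ and $(I-h)(I+a)h=I-h$. The squared norm is therefore $\varphi-\varrho+O(1/A)$. This proves (ii).

**The inverse of $G^+$.** Write $\pi G^+=h\Gamma h$, where

$$\Gamma=I+a+\bar\alpha+Y,\qquad\bar\alpha=\operatorname{av}(\alpha_jh_j\alpha_j-\alpha_j)=O(1/A).$$

Since $Y\succeq\sigma^2/2-\operatorname{av}\xi_j\xi_j^\top$, we have $\Gamma\succeq(I+\sigma^2)/2$. Set $\Phi=(I+a)\Gamma^{-1}$. Then

$$(G^+)^{-1}\zeta_j=\sqrt\pi\,\Phi y_j,\qquad(G^+)^{-1}V_j=\Phi(I-\alpha_jh_j),\qquad\zeta_j^\top(G^+)^{-1}\zeta_j=y_j^\top\Gamma^{-1}y_j\lesssim1 .\tag{D.5}$$

We claim that, however large $\sigma$ is,

$$\|\Phi\|_2+\|\Phi\sigma\|_2+\|\sigma\Phi\|_2+\|\sigma\Phi\sigma\|_2\lesssim1 .\tag{D.6}$$

Let $y=\sigma v+e$ with $|v|,|e|\le1$, and let $u=\Gamma^{-1}y$. Then $u^\top\Gamma u\le8$. Hence $|u|$, $|\sigma u|$ and $u^\top Yu$ are at most $C$. Expanding $Yu=\operatorname{av}(\sigma v_j+\xi_j)(y_j^\top u)$ and using Cauchy–Schwarz, we find

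$$(I+a)u=y-Yu-\bar\alpha u=\sigma v'+e',\qquad|v'|,|e'|\le C .$$

Therefore $\Phi y=u+au=u+(I-h)(\sigma v'+e')$. By (D.3), both $\Phi y$ and $\sigma\Phi y$ are $O(1)$. This proves (D.6).

**Propagation of (R1).** We have $F(G^+)^{-1}=\operatorname{av}N_jD_j$, where

$$D_j=\big((x_j-\widehat U\zeta_j)\zeta_j^\top-\widehat UV_j\big)(G^+)^{-1}.$$

Since $\Pi x_j=0$, the formula for $G^+$ gives exactly $\Pi\operatorname{av}D_j=-Z$. Thus

$$Z^+=(1-\pi)Z-\pi(B-\Pi)Z+\pi B\Xi,\qquad\Xi=\pi^{-1}\operatorname{av}(N_j-\pi I)D_j .\tag{D.7}$$

Let $L=[\widehat U,\ Z\sigma]$, whose rows are $O(p^{-1/2})$. By (D.4) and (D.5),

$$D_j[I,\ \sigma]=LM_j,\qquad M_j=\begin{bmatrix}b_jy_j^\top-I+h_j\alpha_j\\-v_jy_j^\top\end{bmatrix}\Phi^\top[I,\ \sigma].$$

By (D.3) and (D.6), $M_j=M_j^0+O(w_j)$, where $M_j^0$ is obtained by setting $\xi_j=0$ and $\alpha_j=0$. The matrix $M_j^0$ is an affine function of $v_jv_j^\top$. Its coefficients are $O(1)$ and do not depend on $j$.

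Let $f_i$ be $\sqrt p$ times the norm of row $i$ of $\Xi[I,\ \sigma]$. Replacing $N_j$ by $P_j$ gives

$$f_i\lesssim A\delta+\big\|\pi^{-1}\operatorname{av}(\omega_{ij}-\pi)M_j\big\|_F .$$

By Assumption 3.2(ii)–(iii), the part $M_j^0$ contributes $O(\delta)$. The remainder contributes $O(\pi^{-1}\operatorname{av}(\omega_{ij}+\pi)w_j)$. Hence

$$f_i\lesssim A\delta+(\mathcal Wz)_i .$$

Applying Assumption 3.2(i) to each entry of $M_j$ also gives $\|f\|_{\rm rms}\lesssim A\delta$. Lemma A.1 now yields $\|f\|_\sharp\lesssim A^{-3}+HA\delta\lesssim A^{-3}$.

Apply Lemma B.2(i) column by column to (D.7), multiplied on the right by $[I,\ \sigma]$. Passing to the units of time $t+1$ multiplies $\sigma$ by $(1-\pi)^{-1/2}$. Therefore

$$\|z_{t+1}\|_\sharp\le(1-\pi)^{-1/2}\big((1-\pi)A^{-1}+O(\pi A^{-2})\big)\le A^{-1}.$$

**Propagation of (R2).** Set $Q_1=\operatorname{av}N_j-\pi I$ and $Q_2=Q-F(G^+)^{-1}F^\top$. Row $i$ of $N_j$ vanishes unless $\omega_{ij}=1$. Lemma B.2(ii) therefore gives

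$$\|Q_1\|_{\infty\to\infty}\le\pi\|E''\|_{\infty\to\infty}+O(\pi\delta).\tag{D.8}$$

Next, $|Q_{il}|\lesssim\pi_{il}/d$. By (D.5) and (D.6), $\|V_j(G^+)^{-1/2}\|_2\lesssim\pi^{-1/2}$, so the rows of $F(G^+)^{-1/2}$ are $O(\pi d^{-1/2})$. Thus $|Q_2|\lesssim\pi\mathcal W$ entrywise.

The block matrix $\left[\begin{smallmatrix}Q&F\\F^\top&G^+\end{smallmatrix}\right]$ is an average of positive semidefinite matrices. Hence $0\preceq Q_2\preceq Q$. For a unit vector $u\perp U$, (D.4) gives $u^\top Qu\lesssim\pi^{-1}\operatorname{av}|L^\top N_ju|^2$. Decompose

$$L^\top N_ju=\pi L^\top u+L^\top(P_j-\pi I)u+L^\top(N_j-P_j)u .$$

The mean squares of these terms are $O(\pi^2A^{-2})$ by (R1), $O(\pi/p)$ by (A.1), and $O(\pi^2A^2\delta^2)$ by Lemma B.2(ii). It follows that $\|\Pi Q_2\Pi\|_2\lesssim\pi A^{-2}$.

For a symmetric matrix $M$, incoherence gives $\|\Pi M\Pi-M\|_{\max}\lesssim\|M\|_{\infty\to\infty}/p$. We can therefore write

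$$\widetilde Q:=\Pi(\operatorname{av}N_j-Q_2)\Pi=\pi\Pi+Q_1+Q_3,\qquad|Q_3|\lesssim\pi\mathcal W,\quad\|Q_1+Q_3\|_2\lesssim\pi A^{-2}.$$

Inverting $B^+=B-B\widetilde QB$ on $U^\perp$ gives

$$\Lambda^+=\Lambda+\widetilde Q+Q_4,\qquad Q_4=\sum_{n\ge1}(\widetilde QB)^n\widetilde Q .$$

The matrix $Q_4$ is symmetric, and $\|Q_4\|_{\infty\to\infty}\lesssim\pi^2H\le\pi\delta$. In the new units,

$$E_{t+1}=(1-\pi)(E+Q_1+Q_3+Q_4)-\pi^2\Pi .$$

Its spectral norm is at most $(1-\pi)/A+O(\pi A^{-2})\le1/A$.

Assign the off-diagonal part of $Q_3$ to $E'$, and all other new terms to $E''$. Then

$$|E'_{t+1}|\le\big((1-\pi)A+O(\pi)\big)\mathcal W\le A\mathcal W .$$

The diagonal of $Q_3$ is $O(\pi/d)$. By (D.8) and $1/T\ge\pi/\Theta$,

$$\|E''_{t+1}\|_{\infty\to\infty}\le(1-\pi^2)\|E''\|_{\infty\to\infty}+O(\pi\delta)\le A\delta(t+1)/T .$$

This proves (iii). □

## D.5 Proof of Lemma B.4

*Proof.* Conjugate $\Lambda$ and all $K_j^\circ$ by $D^{-1/2}$. This preserves (B.1), balancedness and the desired inequality. We may thus assume that $\Lambda$ has unit diagonal.

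In this proof, $U$ denotes an orthonormal basis of the kernel of the new $\Lambda$, and $\Pi=I-UU^\top$. We no longer know that $U$ is incoherent. Let $J_j$ project onto the range of $P_jU$, and put $\bar J=\operatorname{av}J_j$.

Let $M$ have zero diagonal and off-diagonal entries $\pi_{il}/\pi$. Put $M'=M-\pi\mathbf 1\mathbf 1^\top$. By Cauchy–Schwarz,

$$\|M'\circ Y\|_2\le(\text{largest row norm of }M')\cdot(\text{largest column norm of }Y).\tag{D.9}$$

By Assumption 3.2(ii), the rows of $M'_{\Omega_j\Omega_j}$ have norm $O(\delta)$. The rows of the whole matrix $M'$ have norm $O(1)$, because for $i\ne l$,

$$M'_{il}=\frac{(\Delta\Delta^\top)_{il}}{\pi q}+(\pi_i-\pi)+(\pi_l-\pi).$$

**The diagonal of $\bar J$.** By (B.1), $K_j^\circ\preceq P_j\Lambda P_j$. Balancedness then gives

$$(1-10/A)\Lambda\preceq\operatorname{diag}(\pi_i/\pi)+M\circ\Lambda .$$

Restrict this to $\Omega_j$. By (D.9), $\|(M\circ\Lambda)_{\Omega_j\Omega_j}\|_2\lesssim\delta\|\Lambda_{\Omega_j\Omega_j}\|_2$. Hence $\|\Lambda_{\Omega_j\Omega_j}\|_2\le1+O(1/A)$. Since $K_j^\circ U=0$, we get

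$$K_j^\circ\preceq(1+O(1/A))(P_j-J_j).$$

Average over $j$ and use balancedness again, recalling that $\Lambda_{ii}=1$. This gives

$$\Lambda\preceq(1+O(1/A))I,\qquad\bar J_{ii}\lesssim\pi/A .\tag{D.10}$$

Since $(J_j)_{ii}\ge|U_i|^2$ for $i\in\Omega_j$, it also follows that $|U_i|^2\lesssim1/A$.

**The norm of $\bar J$ on $U^\perp$.** Put $\tau=A^{-1/3}$. We show that

$$\|\Pi\bar J\Pi\|_2\lesssim\pi\tau .\tag{D.11}$$

Fix a unit vector $f\perp U$. Let $\mathcal H=\{i:|U_i|^2+f_i^2>\pi\tau\}$, so that $\pi|\mathcal H|\le(r+1)/\tau$.

Let $g$ be supported on $\mathcal H$. For each $j$, split its coordinates according to whether $(J_j)_{ii}>\tau^2$. This gives

$$g^\top J_jg\le2\sum_ig_i^2\,\mathbb 1\{(J_j)_{ii}>\tau^2\}+2\tau^2\Big(\sum_i\omega_{ij}|g_i|\Big)^2 .$$

Average over $j$. Use (D.10) and Markov's inequality for the first term, and (A.1) for the second. We obtain

$$g^\top\bar Jg\lesssim\pi\Big(\frac1{A\tau^2}+\tau^2(1+\pi|\mathcal H|)\Big)|g|^2\lesssim\pi\tau|g|^2 .\tag{D.12}$$

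In particular, let $g$ be the restriction of $Uc$ to $\mathcal H$, where $|c|=1$. Since $J_jUc=P_jUc$, Cauchy–Schwarz gives

$$\pi|g|^2/2\le g^\top\bar JUc\lesssim\pi\sqrt\tau\,|g| .$$

Thus $\|U_{\mathcal H}\|_2^2\lesssim\tau$.

Let $U'$ and $f'$ be obtained by setting the rows in $\mathcal H$ to zero. Then $U'^\top U'=I+O(\tau)$ and $|U'^\top f'|^2\lesssim\tau$. By (A.1),

$$\operatorname{av}\big\|U'^\top(P_j-\pi I)[U',\ f']\big\|_F^2\lesssim\pi^2\tau .$$

Hence the set $\mathcal B$ of columns for which $U'^\top P_jU'\succeq\pi I/2$ fails has size $O(\tau q)$.

For $j\notin\mathcal B$, we have $f'^\top J_jf'\le(2/\pi)|U'^\top P_jf'|^2$. These columns contribute $O(\pi\tau)$ to $f'^\top\bar Jf'$. The other columns contribute at most

$$\frac1q\sum_{j\in\mathcal B}\sum_i\omega_{ij}f_i'^2\le\frac{\pi|\mathcal B|}q+\frac{\|\Delta\|_2\sqrt{\pi\tau}\sqrt{|\mathcal B|}}q\lesssim\pi\tau .$$

Together with (D.12) for $g=f-f'$, this proves (D.11).

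**The gap.** Put $E=\Lambda-\Pi$. By the gap hypothesis and (D.10), $\|E\|_2\le\eta$. Its diagonal entries are $|U_i|^2\lesssim1/A$.

Let $\Pi_j=P_j-J_j$. The matrix $K_j^\circ$ inverts the compression of $(I+E)^{-1}$ to the range of $\Pi_j$. Hence $K_j^\circ=\Pi_j(I+E+O(\eta^2))\Pi_j$. For a unit vector $f\perp U$, (D.11) and Cauchy–Schwarz give

$$\operatorname{av}f^\top K_j^\circ f=\pi\big(1+f^\top(M\circ E)f+O(\eta^2+\sqrt\tau)\big).$$

By balancedness, the left side is $\pi(1+f^\top Ef+O(1/A))$. Therefore, in spectral norm,

$$E=\Pi(M\circ E)\Pi+O(A^{-1/6}).\tag{D.13}$$

By (D.9), $\|M\circ E\|_2\lesssim1$. The columns of $M\circ E$ have norm at most $\|M\|_{\max}\lesssim\delta^2$, and the columns of $I-\Pi$ have norm $O(A^{-1/2})$. Thus (D.13) shows that every column of $E$ has norm $O(A^{-1/6})$.

A second use of (D.9) gives $\|M\circ E\|_2\lesssim A^{-1/6}$. By (D.13), $\|E\|_2\lesssim A^{-1/6}$, so $\|E\|_2\le\eta/2$. This proves the bound on the gap.

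**The weighted inequality.** Both sides are unchanged when $W$ is replaced by $\Pi W$, so assume $W=\Pi W$. Since $K_j^\circ\succeq(1-\eta)(P_j-J_j)$, the left side is at least

$$(1-\eta)\Big[\sum_iW_i\big(\operatorname{av}\omega_{ij}v_jv_j^\top\big)W_i^\top-\mu r\operatorname{tr}(W^\top\bar JW)\Big]\ge(1-\eta)(1-O(\tau))\,\pi\|W\|_F^2 .$$

The upper bound on $\Lambda$ in (D.10) completes the proof. □

## D.6 Proof of Lemma B.5

*Proof.* Use the coordinates $(G^{-1/2}\zeta,\Lambda^{1/2}e)\in\mathbb R^r\oplus U^\perp$, in which the prior covariance is the identity. Put $N=G^{-1/2}\Sigma$ and $W=\Lambda^{1/2}Z\Sigma$. Column $j$ becomes

$$\tilde x_j=(Nv_j,-Wv_j),\qquad|\tilde x_j|^2\le q^3 .$$

Its conditional mean is $O_j\tilde x_j$ and its conditional covariance is $I-O_j$. Here $O_j$ is the orthogonal projector onto

$$\big\{(G^{1/2}\widehat U^\top f,\ B^{1/2}f):\ f=P_jf\big\}.$$

Let $O_j^\circ=B^{1/2}K_j^\circ B^{1/2}$, which is the projector onto $B^{1/2}\mathcal N_j$. We compare $O_j$ with $I_r\oplus O_j^\circ$. Every $f=P_jf$ can be written as

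$$f=P_jU(U^\top P_jU)^{-1}G^{-1/2}w+g,\qquad g\in\mathcal N_j .$$

Let $o=(o_1,o_2)$ be the corresponding vector in the range of $O_j$. Then $w=o_1-G^{1/2}Z^\top\Lambda^{1/2}o_2$, so $|w|\le2q|o|$. It follows that

$$|o_2-B^{1/2}g|\le\frac{2\|B\|_2^{1/2}}{s\sqrt\pi}|w|\le q^{-8}\theta|o| .$$

Both projectors have rank $|\Omega_j|$. Hence $\|O_j-I_r\oplus O_j^\circ\|_2\le q^{-8}\theta$.

Define $\mathcal KW=\operatorname{av}O_j^\circ Wv_jv_j^\top$. In the present coordinates, $\Psi^+$ is a block matrix $Y$ within $3q^{-5}\theta$ of

$$\begin{bmatrix}NN^\top&-N(\mathcal KW)^\top\\-(\mathcal KW)N^\top&I-\operatorname{av}O_j^\circ+\operatorname{av}O_j^\circ Wv_jv_j^\top W^\top O_j^\circ\end{bmatrix}.$$

The new parameters are

$$G^+=G^{1/2}Y_{11}G^{1/2},\qquad\Lambda^{1/2}Z^+\Sigma=W+Y_{21}Y_{11}^{-1}N,\qquad B^+=B^{1/2}(Y_{22}-Y_{21}Y_{11}^{-1}Y_{12})B^{1/2}.$$

We have $I/2\preceq NN^\top\preceq2I$ and $\|\mathcal KW\|_F\le q$. The bound on $G^+$ follows, as does

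$$\|\Lambda^{1/2}Z^+\Sigma-(W-\mathcal KW)\|_F\le\theta .$$

Up to an error of norm $\theta/2$, the Schur complement equals $I-\operatorname{av}O_j^\circ$ plus a positive semidefinite matrix of trace at most $\chi^2$. Since $I-\operatorname{av}O_j^\circ\succeq(1-1.1\pi)I$, this gives the bounds on $B^+$. In particular, $B^+\succeq(1-1.2\pi)B$.

Finally, $\mathcal K$ is self-adjoint with norm at most $1$ for the Frobenius inner product. By Lemma B.4, its eigenvalues on matrices with columns in $U^\perp$ are at least $0.9\pi$. Therefore

$$\chi^+\le\frac{(1-0.9\pi)\chi+\theta}{\sqrt{1-1.2\pi}}\le(1-\pi/4)\chi+2\theta .\qquad\square$$
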